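# A Sharp Near-Collision Law for Optimal Velocity Follow-the-Leader Platoons of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close the vehicles of an optimal velocity follow-the-leader platoon come to collision. The two sensitivity parameters are arbitrary positive numbers, and the optimal velocity function is bounded, with positive derivative up to zero gap. The platoon may be infinite, provided its initial gaps are bounded below and its initial speeds lie between zero and the maximal optimal velocity. The leader may have any nonnegative speed profile that stays uniformly below that maximum. We show that the reciprocal of the smallest gap is given by the running maximum of the solution of one scalar equation driven by the leader. The remainder is uniform in time, in the leader and in the number of vehicles, and its order is optimal. We deduce a necessary and sufficient condition on the leader for a uniform safe distance.

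## I. Introduction and Related Works

A car-following law intended for automated driving should keep vehicles apart in long platoons, including when the leader stops and restarts. The Optimal Velocity Follow-the-Leader (OVFL) model, also called the Bando–follow-the-leader model, combines the relaxation term of [2] with a velocity-matching term of the type introduced in [3]. The first term, of strength $\alpha$, steers each vehicle toward a speed $V(\text{gap})$. The second, of strength $\beta$, is singular at zero gap.

Nick Zinat Matin and Sowers [4] analyzed the layer near collision for one follower behind a leader of constant speed. Nick Zinat Matin and Delle Monache [1] added a second follower. Their main result excludes a collision in finite time when the leader has constant speed and $\alpha,\beta$ are sufficiently large.

Gong and Keimer [5] proved well-posedness on finite horizons for leaders of variable nonnegative speed. Their lower bound on the gaps has order $1/t$; see also [6, Theorem 3.3]. The closest work is that of Cao, Gong and Keimer [7, Corollary 3.7 and Remark 3.8], who obtain an explicit lower bound that is uniform in time and in the number of vehicles. They require the leader's speed to stay above some $v_{\min}>V(0)$ at every instant, and they bound the followers' initial speeds from below. Their hypotheses therefore exclude a leader that stops and a queue that starts from rest. For a leader of constant speed, they also prove exponential convergence under constraints on the parameters.

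**Focus and Contribution.** The collision results above bound the smallest gap from one side. Under assumptions (A1)–(A3) below, Theorem II.1 gives a two-sided formula for it, which is asymptotically exact near collision and has a remainder of optimal order. It has the following consequences.

- Near-collisions do not amplify along the platoon. Up to the remainder, the smallest gap is attained by the first follower.
- The gaps stay uniformly positive if and only if the leader's *average* speed over long time windows stays uniformly above $V(0)$.
- If $V(0)=0$, as in [1], the worst-case gap is asymptotic to $\sqrt{\beta/(2\alpha V'(0)t)}$, for every platoon length.

Unlike the bound in [7], our constants are not computed explicitly.

Section II introduces the model and states the theorem. Section III shows that the first follower comes as close as the formula predicts. Section IV shows that no vehicle comes appreciably closer. Section V contains the consequences and the optimality of the remainder.

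## II. Mathematical Model

Let $N\in\{1,2,\dots\}\cup\{\infty\}$ be the number of followers. Vehicle $n$ has position $x_n$ and speed $y_n$, and vehicle $0$ is the leader. In terms of the gaps $\xi_n=x_{n-1}-x_n$, the followers obey

$$
\dot\xi_n=y_{n-1}-y_n,\qquad 
\dot y_n=\alpha\{V(\xi_n)-y_n\}+\beta\,\frac{y_{n-1}-y_n}{\xi_n^2},
\tag{1}
$$

where $\alpha,\beta>0$. We assume the following throughout.

**(A1)** $V\in C^1([0,\infty))$ is bounded, $V'>0$ on $[0,\infty)$, and $\nu:=V(0)\ge0$. We write $\bar V=V(\infty)$.

**(A2)** $y_0$ is measurable and $0\le y_0\le b$ for some $b<\bar V$.

**(A3)** For some $r\in(0,1]$, all followers satisfy $\xi_n(0)\ge r$ and $0\le y_n(0)\le\bar V$, and $\xi_1(0)\le 1/r$.

The function $V(x)=\tanh(x-2)+\tanh 2$ of [1] satisfies (A1) with $\nu=0$. For finite $N$, the conditions on the gaps in (A3) only require them to be positive.

Unless stated otherwise, *constants*, including $c$ and $C$, are positive and depend only on $\alpha,\beta,V,b,r$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. We often use the following fact: an absolutely continuous function that starts at or below a level $A$, and has nonpositive derivative wherever it exceeds $A$, never exceeds $A$.

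Put

$$
\rho_n=\frac{\beta}{\xi_n},\qquad k_n=\frac{\beta}{\xi_n^2},\qquad F(s)=V(\beta/s).
$$

The function $F$ decreases from $\bar V$ to $\nu$. By (A1), there are constants such that

$$
\begin{aligned}
&F(s)-\nu\le C/s &&(s>0),\\
&F(s)-\nu\ge c/s,\qquad c_\circ/s^2\le -F'(s)\le C_\circ/s^2 &&(s\ge1).
\end{aligned}
\tag{2}
$$

The singular term in (1) is a time derivative, so

$$
\frac{d}{dt}(\rho_n+y_n)=\alpha\{F(\rho_n)-y_n\}.
\tag{3}
$$

The variable $\rho_n+y_n$ is familiar from the Aw–Rascle model and its particle versions [8], [9].

We compare the platoon with the scalar equation

$$
\dot z=\alpha\{V(\beta/z)-y_0(t)\},\qquad z(0)=2.
\tag{4}
$$

Its solution is global and positive, because $F$ is bounded and $F(s)>b$ for small $s$. Define

$$
\delta(t)=\inf_n\ \min_{0\le s\le t}\xi_n(s),\qquad 
Z(t)=\max_{0\le s\le t}z(s),\qquad 
\omega(s)=V(0)+\frac{\log s}{s}.
$$

**Theorem II.1.** *Let $\alpha,\beta>0$ and assume (A1)–(A3). Then (1) has a unique global solution, and*

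$$
\left|\frac{\beta}{\delta(t)}-Z(t)\right|\le C\,\omega(Z(t))\qquad\text{for all }t\ge0.
\tag{5}
$$

*The constant $C$ depends only on $\alpha,\beta,V,b,r$. In particular, it is independent of $t$, of $N$ and of the leader's profile.*

**Remark II.2.** Suppose that $V(0)=0$ and put $\eta=\beta/Z(t)$. Then (5) says that $\delta(t)=\eta+O(\eta^3\log(1/\eta))$ as $\eta\to0$. Since $Z$ does not depend on $N$, the smallest gap in an infinite platoon agrees to this accuracy with the smallest gap of its first follower.

The proof is completed in Section IV, after several preliminary results.

## III. Dynamics of the First Follower

### A. Existence of the solution

The first lemma concerns a single pair of vehicles and passes to the platoon by induction. It is essentially contained in [5].

**Lemma III.1.** *System (1) has a unique global solution, and every follower satisfies*

$$
0\le y_n\le\bar V,\qquad \rho_n(t)+y_n(t)\le M(t):=\beta/r+\bar V+\alpha\bar Vt .
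$$

*Proof.* Suppose that $y_{n-1}$ is globally defined with values in $[0,\bar V]$. The equations for $(\xi_n,y_n)$ have a unique maximal solution with $\xi_n>0$. On its interval of existence,

$$
\dot y_n=\alpha\{V(\xi_n)-y_n\}+k_n(y_{n-1}-y_n)
$$

is nonnegative when $y_n<0$ and nonpositive when $y_n>\bar V$. Hence $y_n\in[0,\bar V]$, and (3) gives the second bound. Since also $|\dot\xi_n|\le\bar V$, the solution stays in a compact subset of $(0,\infty)\times\mathbb R$ on bounded time intervals. It is therefore global. ∎

### B. Closest approach of the first follower

**Proposition III.2.** *For all $t\ge0$,*

$$
\max_{0\le s\le t}\rho_1(s)\ge Z(t)-C\omega(Z(t)).
$$

*Proof.* *Step 1: a bounded error.* We use the quantity $p=\rho_1+y_1-\alpha\xi_1$, which also underlies the estimates of [5] and [7]. By (3),

$$
\dot p=\alpha\{F(\rho_1)-y_0\}.
$$

Choose $D>0$ with $V(D)\ge b$. If $p<-\alpha D$, then $\xi_1>D$ and $\dot p\ge0$. Hence $p\ge-C$, and so $\alpha\xi_1\le C+\beta/\xi_1$. It follows that $\xi_1\le C$ and that $|p-\rho_1|\le C_0$ for a constant $C_0$.

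We have $\dot z-\dot p=\alpha\{F(z)-F(\rho_1)\}$. This is negative when $z-p>C_0$ and positive when $z-p<-C_0$. Therefore

$$
|z-p|+|z-\rho_1|\le C .
\tag{6}
$$

This proves the proposition when $\nu>0$, and also when $Z(t)$ is below any fixed constant. From now on, let $\nu=0$.

*Step 2: a decaying error.* Put $\Theta(s)=\int_0^s du/F(u)$. By (2), on $[1,\infty)$ the function $F(s)$ is comparable to $1/s$, and $(1/F)'\ge c$.

By (6), there is a constant $z_1>2$ such that $p,\rho_1\in[z/2,2z]$ whenever $z\ge z_1$. At such times $\rho_1\le p+\alpha\xi_1\le p+C/z$, so (2) gives

$$
1-F(\rho_1)/F(p)\le C/z^2 .
\tag{7}
$$

While $z\ge z_1$, let $\Delta=\Theta(z)-\Theta(p)-K\log z$, with $K>0$ to be chosen. Then

$$
\frac{\dot\Delta}{\alpha}
=\left[1-\frac{F(\rho_1)}{F(p)}-\frac{KF(z)}{z}\right]
-y_0\left[\frac1{F(z)}-\frac1{F(p)}-\frac Kz\right].
$$

If $\Delta>0$, then $z-p\ge KF(z)\log z$. The second bracket is then at least $K(c\log z-1)/z$, with $c$ independent of $K$ and $z_1$. Enlarge $z_1$ so that this is nonnegative.

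Next, using (7), choose $K$ so large that the first bracket is nonpositive and $K\log z_1\ge\Theta(z_1)$. Each excursion of $z$ above $z_1$ starts with $\Delta\le0$, and $\dot\Delta\le0$ wherever $\Delta>0$. Thus $\Delta\le0$ whenever $z\ge z_1$. At these times,

$$
z-p\le KF(p)\log z\le C\,\frac{\log z}{z}.
\tag{8}
$$

*Step 3: removing the speed.* Let $Z=Z(t)$ be large, and let $\sigma$ maximize $w=\rho_1+y_1$ on $[0,t]$. Since $w\ge p$, (8) gives

$$
w(\sigma)\ge Z-C\,\frac{\log Z}{Z}>w(0).
$$

Hence $\sigma>0$. By (3), $w$ is $C^1$, so $\dot w(\sigma)\ge0$, that is, $y_1(\sigma)\le F(\rho_1(\sigma))$. Since $\rho_1(\sigma)\ge w(\sigma)-\bar V\ge Z/2$, we get $y_1(\sigma)\le C/Z$. Subtracting this from $w(\sigma)$ proves the claim. ∎

## IV. Dynamics of the Whole Platoon

An estimate that loses a fixed amount at each vehicle cannot be uniform in $N$. For gaps of order $1/W$, we therefore split the platoon after about $W^2\log W$ vehicles. In the front part, a maximum principle over *pairs* of vehicles keeps the total loss of order $\omega(W)$. At the end of that part the leader's stops have been smoothed out, and an invariant region controls all remaining vehicles with no further loss.

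### A. Three comparison lemmas

The first lemma describes the smoothing. For $P>0$, put $Q(P)=P^2/(P^2+\alpha\beta)$.

**Lemma IV.1.** *Let $Q(P)\le q<1$, and let $\mu\in C^1([s,t])$ satisfy $\mu\ge0$ and $0\le\dot\mu\le\alpha\{F(P)-\mu\}$. Suppose that, for $1\le l\le n$,*

$$
\rho_l\le P\ \text{ on }[s,t],\qquad y_l(s)\ge(1-q^l)\mu(s).
$$

*Then $y_l\ge(1-q^l)\mu$ on $[s,t]$ for $1\le l\le n$.*

*Proof.* Put $e_l=y_l-(1-q^l)\mu$, so that $e_0=y_0\ge0$. From $k_l\le P^2/\beta$ we get $k_l(1-q)\le\alpha q$. By (1),

$$
\dot e_l+(\alpha+k_l)e_l-k_le_{l-1}
=\alpha\{F(\rho_l)-\mu\}-(1-q^l)\dot\mu+\mu q^{l-1}\{\alpha q-k_l(1-q)\}\ge0 .
$$

Induction on $l$ gives $e_l\ge0$. ∎

By (2), $F(M(t))-\nu\ge c/t$ for large $t$. We can therefore fix a constant $t_1$ such that

$$
\mu_1:=F(M(t_1))(1-e^{-\alpha t_1})>\nu .
$$

Set $M_1=M(t_1)$ and $q_1=Q(M_1)$. Apply Lemma IV.1 on $[0,t_1]$ with $P=M_1$ and $\mu(t)=F(M_1)(1-e^{-\alpha t})$. Together with Lemma III.1, this gives, for every follower,

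$$
y_n(t_1)\ge(1-q_1^n)\mu_1,\qquad \rho_n+y_n\le M_1\ \text{ on }[0,t_1].
\tag{9}
$$

The second lemma compares a vehicle with any supersolution of the scalar equation driven by that vehicle's own speed.

**Lemma IV.2.** *There is a constant $C_1$ with the following property. Let $j\ge1$ and $m\in[0,\nu]$. Suppose that $y_j\ge m$ on $[t_1,\tau]$, and put $w=\rho_j+y_j-m$. If $Y>0$ is absolutely continuous on $[t_1,\tau]$ and $\dot Y\ge\alpha\{F(Y)-y_j\}$, then*

$$
w\le Y+C_1\left(\nu-m+\frac1w\right)\qquad\text{on }[t_1,\tau].
$$

*Proof.* Put $G=F-m>0$ and $v=y_j-m\in[0,\bar V]$. Then

$$
\dot w=\alpha\{G(w-v)-v\},\qquad \dot Y\ge\alpha\{G(Y)-v\}.
$$

Consequently $\Delta=\int_Y^w ds/G(s)$ satisfies

$$
\frac{G(w)}{\alpha}\,\dot\Delta\le G(w-v)-G(w)-v\left(1-\frac{G(w)}{G(Y)}\right).
\tag{10}
$$

Define the following constants, which do not depend on $m$:

$$
w_\circ=\max\{2,\,2\bar V,\,M_1,\,\sqrt{8C_\circ}\},\qquad 
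A=\max\left\{\frac{w_\circ}{F(w_\circ)-\nu},\ \frac{16C_\circ}{c_\circ}\right\}.
$$

If $w\le w_\circ$, then $\Delta\le A$. In particular, $\Delta(t_1)\le A$ by (9).

Suppose that $\Delta>A$ at some time. Then $w>w_\circ$ and $w-Y\ge AG(w)$. Since $w-v\ge w/2\ge1$, (2) gives

$$
G(w-v)-G(w)\le 4C_\circ v/w^2 .
$$

With $\kappa=8C_\circ/w^2\le1$, it also gives

$$
G(Y)-G(w)\ge G\!\left(\tfrac{w+Y}2\right)-G(w)\ge\frac{c_\circ(w-Y)}{2w^2}\ge\kappa\,G(w).
$$

Hence $1-G(w)/G(Y)\ge\kappa/(1+\kappa)\ge4C_\circ/w^2$, and the right side of (10) is nonpositive. Thus $\Delta\le A$ throughout.

If $w\le Y$, there is nothing to prove. Otherwise, restricting the integral to $[(w+Y)/2,\,w]$ gives $w-Y\le2AG(w/2)$. By (2), $G(w/2)\le\nu-m+C/w$, and the claim follows. ∎

The third lemma provides an invariant region of a kind known for Aw–Rascle models [9]. A lower bound on the speed is also passed from vehicle to vehicle in [7].

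**Lemma IV.3.** *There is a constant $P_1$ such that the following holds for all $P\ge P_1$ and $n\ge1$. If $y_{n-1}\ge F(P)$ on $[t_1,T]$ and $y_n(t_1)\ge F(P)$, then $y_n\ge F(P)$ and $\rho_n\le P$ on $[t_1,T]$.*

*Proof.* Choose $s_1\ge1$ with $|F'|\le1$ on $[s_1,\infty)$, and let $P_1=\max\{M_1,s_1+\bar V\}$. The function $E(s)=s+F(s)$ is at most $P_1$ on $(0,s_1]$, and $0\le E'\le1$ on $[s_1,\infty)$. Thus, for all $s>0$,

$$
E(s)-E(P)\le(s-P)^+,\qquad F(P)-F(s)\le(s-P)^+ .
$$

Let $f=(\rho_n+y_n-E(P))^+$ and $g=(F(P)-y_n)^+$. Both vanish at $t_1$, and $(\rho_n-P)^+\le f+g$. Where $f>0$, (3) gives

$$
\dot f\le\alpha\{E(\rho_n)-E(P)\}\le\alpha(f+g).
$$

Where $g>0$, we have $y_{n-1}>y_n$, so

$$
\dot g\le\alpha\{F(P)-F(\rho_n)\}\le\alpha(f+g).
$$

Gronwall's inequality gives $f=g=0$. ∎

### B. The maximum principle over pairs

**Proposition IV.4.** *For all $T\ge0$, we have $\beta/\delta(T)\le Z(T)+C\omega(Z(T))$.*

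*Proof.* Appending vehicles at the rear does not affect those in front, so we may take $N=\infty$. We will choose a constant $K$ and then a large constant $W_0$. Put $W=\max\{Z(T),W_0\}$. Since $\omega$ has a positive lower bound on $[2,W_0]$, it suffices to prove that

$$
\rho_n\le W+C\omega(W)\quad\text{on }[0,T],\text{ for all }n\ge1.
\tag{11}
$$

We take $W_0>M_1$. By (9), we may then assume $T>t_1$ and work on $[t_1,T]$.

Let $q=Q(2W)$ and $L=\lceil3\log W/(1-q)\rceil$. Then

$$
1-q\ge c/W^2,\qquad q^L\le W^{-3},\qquad L\le CW^2\log W .
$$

For $0\le n\le L$, define

$$
m_n=\nu(1-q^n),\qquad 
\varepsilon_n=\nu q^n+\frac1W,\qquad 
B_n=W+K\varepsilon_0+\frac K{W^2}\sum_{l=1}^n\varepsilon_l .
$$

The sequence $\varepsilon_n$ is nonincreasing, and $\sum_{l=1}^L\varepsilon_l\le\nu/(1-q)+L/W$. Hence

$$
W<B_0\le B_n\le B_L\le W+CK\omega(W).
\tag{12}
$$

For large $W_0$ we have

$$
B_L+\nu\le2W,\qquad q\ge q_1,\qquad F(W)\le\mu_1,\qquad W\ge\max\{2\bar V,P_1\}.
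$$

Set $w_n=\rho_n+y_n-m_n$ for $1\le n\le L$. For the leader, set $w_0=\rho_0=z$. By (3) and (4),

$$
\dot w_n=\alpha\{F(\rho_n)-y_n\},\qquad 0\le n\le L .
$$

For $0\le i\le j\le L$, define

$$
S_{ij}=\alpha\sum_{l=i+1}^j\left(\xi_l-\frac\beta{B_l}\right),\qquad \Phi_{ij}=w_j-S_{ij}.
$$

The quantity $S_{ij}$ measures the spare room between vehicles $i$ and $j$. Its derivative telescopes, so

$$
\dot S_{ij}=\alpha(y_i-y_j),\qquad \dot\Phi_{ij}=\alpha\{F(\rho_j)-y_i\}.
\tag{13}
$$

*Step 1: consequences of the diagonal bounds.* Suppose that $\Phi_{ll}=w_l\le B_l$ on $[t_1,\tau]$ for $1\le l\le L$. Then $\rho_l\le B_l+\nu\le2W$. By (9), Lemma IV.1 applies with $P=2W$ and $\mu\equiv\nu$. Thus, on $[t_1,\tau]$ and for all indices up to $L$,

$$
y_l\ge m_l,\qquad \rho_l\le w_l\le B_l,\qquad S_{ij}\ge0 .
\tag{14}
$$

*Step 2: the front part.* We claim that $\Phi_{ij}<B_i$ on $[t_1,T]$ for all $0\le i\le j\le L$.

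We always have $\Phi_{00}=z\le W<B_0$. The other inequalities hold at $t_1$, because there (9) gives $w_j\le M_1<W$ and $S_{ij}\ge0$. If the claim fails, there is a first time $\tau\in(t_1,T]$ at which $\Phi_{ij}(\tau)=B_i$ for one of the finitely many pairs. For this pair $j\ge1$. Moreover, (14) holds on $[t_1,\tau]$, and so $w_j(\tau)\ge B_i\ge W$.

Put $Y=w_i+S_{ij}$. On $[t_1,\tau]$ we have $Y\ge\rho_i>0$. By (13),

$$
\dot Y=\alpha\{F(\rho_i)-y_j\}\ge\alpha\{F(Y)-y_j\}.
$$

Lemma IV.2 with $m=m_j$ gives $w_j(\tau)\le Y(\tau)+C_1\varepsilon_j$. Since $\varepsilon_j\le\varepsilon_i$, it follows that

$$
B_i\le w_i(\tau)+C_1\varepsilon_i .
\tag{15}
$$

If $i=0$, then (15) implies $W+K\varepsilon_0\le W+C_1\varepsilon_0$. This is impossible if $K>C_1$.

Now let $i\ge1$. By (13), $\Phi_{ij}$ is $C^1$, and the choice of $\tau$ gives $\dot\Phi_{ij}(\tau)\ge0$. Also $\rho_j(\tau)\ge W-\bar V\ge W/2$. Hence

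$$
y_i(\tau)-m_i\le F(W/2)-m_i\le C\varepsilon_i .
$$

Combining this with (15), we obtain

$$
B_i-\rho_i(\tau)\le C_2\varepsilon_i ,
$$

where $C_2$ is independent of $K$ and $W_0$. In particular, $\rho_i(\tau)\ge W/2$ if $W_0$ is large.

Finally, the neighboring pair $(i-1,j)$ satisfies

$$
B_{i-1}\ge\Phi_{i-1,j}(\tau)=B_i-\alpha\left(\frac{\beta}{\rho_i(\tau)}-\frac\beta{B_i}\right).
$$

Therefore

$$
\frac{K\varepsilon_i}{W^2}=B_i-B_{i-1}
\le\alpha\beta\,\frac{B_i-\rho_i(\tau)}{\rho_i(\tau)B_i}
\le\frac{2\alpha\beta C_2\,\varepsilon_i}{W^2}.
$$

With $K>\max\{C_1,2\alpha\beta C_2\}$, both cases are impossible, and the claim follows. By Step 1,

$$
\rho_n\le B_L\quad\text{on }[t_1,T],\qquad 1\le n\le L.
\tag{16}
$$

*Step 3: the rear part.* Put $P_*=B_L+9\bar V/(c_\circ W)$, which is at most $3W$ for large $W_0$. By (2), $F(B_L)-F(P_*)\ge\bar VW^{-3}$. Since $q^L\le W^{-3}$, this gives

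$$
(1-q^L)F(B_L)\ge F(P_*).
$$

By (9) and (16), Lemma IV.1 applies with $P=B_L$ and $\mu\equiv F(B_L)\le\mu_1$. It yields $y_L\ge F(P_*)$ on $[t_1,T]$. For $n>L$, (9) gives

$$
y_n(t_1)\ge(1-q_1^n)\mu_1\ge(1-q^L)F(B_L)\ge F(P_*).
$$

Applying Lemma IV.3 successively to $n=L+1,L+2,\dots$ shows that $\rho_n\le P_*$ on $[t_1,T]$ for all $n>L$. Together with (12) and (16), this proves (11). ∎

*Proof of Theorem II.1.* Lemma III.1 gives existence and uniqueness. Propositions III.2 and IV.4 are the two halves of (5). ∎

## V. Controlling the Gaps Through the Leader

### A. Uniform safe distance

**Corollary V.1.** *Under (A1)–(A3), we have $\inf_{n,t}\xi_n(t)>0$ if and only if there are $v_*>V(0)$ and $\ell\ge0$ such that*

$$
x_0(t)-x_0(s)\ge v_*(t-s)-\ell\qquad\text{for all }0\le s\le t .
\tag{17}
$$

*In that case the lower bound depends only on $\alpha,\beta,V,b,r,v_*,\ell$.*

*Proof.* Since $\omega$ is bounded on $[2,\infty)$, Theorem II.1 shows that the infimum is positive exactly when $z$ is bounded. If $z\le W$, integrating (4) gives (17) with $v_*=F(W)$ and $\ell=W/\alpha$.

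Conversely, assume (17) and choose $W\ge2$ with $F(W)\le v_*$. If $z(t)>W$, integrate (4) from the last earlier time at which $z=W$. This gives $z(t)\le W+\alpha\ell$. ∎

For example, when $V(0)=0$, every periodic speed profile with positive mean satisfies (17), however long its stops are.

**Remark V.2.** Condition (17) remains sufficient if (A2) is weakened to $0\le y_0\le\bar V$, the upper limit allowed in [7]. Indeed, Lemma III.1 and Section IV use only these bounds on $y_0$, the positivity of $z$, and the inequality $\dot z\ge\alpha\{F(z)-y_0\}$. We may therefore drive (4) by $\theta y_0$, where $\nu/v_*<\theta<1$. The resulting $z$ is bounded by the proof above.

With this bound, a standard Lyapunov argument gives convergence with no restriction on $\alpha$ and $\beta$. It uses the Hamiltonian of [1] and [4].

**Corollary V.3.** *Assume (A1) and (A3), and let $y_0\equiv\bar v\in(V(0),\bar V)$. For all $\alpha,\beta>0$ and each $n$, the pair $(\xi_n,y_n)$ converges exponentially to $(V^{-1}(\bar v),\bar v)$. Here the rate and the prefactor may depend on $n$, $\bar v$ and the initial data.*

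*Proof.* In this proof, constants may also depend on these quantities. Assume inductively that $e=y_{n-1}-\bar v$ decays exponentially. Put

$$
u=\xi_n-V^{-1}(\bar v),\qquad v=\bar v-y_n,\qquad f(u)=\alpha\{V(V^{-1}(\bar v)+u)-\bar v\}.
$$

Then $\dot u=v+e$ and $\dot v=-f(u)-(\alpha+k_n)v-k_ne$. By Corollary V.1, $k_n$ is bounded.

The function $H=\frac12v^2+\int_0^uf$ satisfies $\dot H\le-\alpha v^2+C|e|$. Hence $H$ is bounded, and so is $u$. By (A1), $H$ is then comparable to $u^2+v^2$, and $uf(u)\ge cu^2$. Young's inequality gives

$$
\frac{d}{dt}(uv)\le-cu^2+Cv^2+C|e| .
$$

For small $\epsilon>0$, the function $\tilde H=H+\epsilon uv$ is comparable to $u^2+v^2$ and satisfies $d\tilde H/dt\le-c\tilde H+C|e|$. It therefore decays exponentially, which closes the induction. ∎

### B. Exact rate of approach

**Corollary V.4.** *Assume (A1)–(A3) with $V(0)=0$, and put $a=V'(0)$. If $\sqrt t\,y_0(t)\to\gamma\in[0,\infty)$, then for every $N\le\infty$,*

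$$
\lim_{t\to\infty}\sqrt t\,\delta(t)=\frac{\gamma+\sqrt{\gamma^2+2a\beta/\alpha}}{2a}.
$$

*Every leader satisfying (A2) has $\liminf_{t\to\infty}\sqrt t\,\delta(t)\ge\sqrt{\beta/(2\alpha a)}$. A leader that stops permanently attains this value.*

*Proof.* The function $\zeta=z/\sqrt t$ satisfies

$$
t\dot\zeta=\alpha\sqrt t\,\{F(\zeta\sqrt t)-y_0\}-\zeta/2 .
$$

The right side is decreasing in $\zeta$. As $t\to\infty$, it converges pointwise to $\alpha(a\beta/\zeta-\gamma)-\zeta/2$, which is strictly decreasing and has one positive zero $\zeta_*$.

Fix a small $\epsilon>0$. There is $c_\epsilon>0$ such that, for large $t$, we have $t\dot\zeta\le-c_\epsilon$ when $\zeta\ge\zeta_*+\epsilon$, and $t\dot\zeta\ge c_\epsilon$ when $\zeta\le\zeta_*-\epsilon$. Since $\int^\infty dt/t$ diverges, $\zeta\to\zeta_*$. Thus $Z(t)\sim\zeta_*\sqrt t$, and (5) gives $\sqrt t\,\delta(t)\to\beta/\zeta_*$, which is the stated value.

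For any leader, $z$ is at most the solution of (4) with $y_0\equiv0$. The lower bound therefore follows from (5) and the case $\gamma=0$. ∎

### C. Optimality of the remainder

**Proposition V.5.** *Assume (A1), and let $y_0\equiv0$ and $N\le\infty$.*

*(i) If $V(0)=0$, then for all initial data satisfying (A3) and all large $t$,*

$$
Z(t)-\frac\beta{\delta(t)}\ge c\,\frac{\log Z(t)}{Z(t)} .
$$

*(ii) If $V(0)>0$, there are initial data satisfying (A3) for which $\beta/\delta(t)-Z(t)$ does not tend to zero.*

*In both cases $Z(t)\to\infty$, so the remainder in (5) cannot be replaced by $o(\omega(Z))$.*

*Proof.* Write $R=\beta/\delta$. Since $\dot z=\alpha F(z)$, we have $Z=z\to\infty$. By (5), $R/Z\to1$.

(i) Let $\Theta$ be as in Proposition III.2, and put $w=\rho_n+y_n$. Fix a constant $w_*>M(0)$ with $|F'|\le\frac12$ on $[w_*-\bar V,\infty)$. When $w\ge w_*$, we have $F(\rho_n)\le F(w)+y_n/2$. By (2), we also have $1/F(w)\ge c/\xi_n$. Hence, for a constant $c_1$,

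$$
\frac d{dt}\Theta(w)\le\alpha-c_1\frac{y_n}{\xi_n}\le\alpha-c_1\frac d{dt}\log\rho_n ,
$$

where the last step uses $y_{n-1}\ge0$. When $w\le w_*$, which is the case at $t=0$, we have $\Theta(w)+c_1\log\rho_n\le C$. It follows that

$$
\Theta(\rho_n(t))+c_1\log\rho_n(t)\le\alpha t+C\qquad\text{for all }n\text{ and }t.
$$

Take the supremum over vehicles and earlier times, and use $\Theta(Z(t))=\Theta(2)+\alpha t$. This gives $\Theta(Z)-\Theta(R)\ge c_1\log R-C$. For large $t$ the right side is positive, so $Z-R\ge F(Z)(c_1\log R-C)$. By (2), this proves (i).

(ii) Take any solution. By Lemma III.1, its state at time $1$ satisfies (A3), possibly with a smaller $r$. Because $R\to\infty$, the solution started from that state has $\beta/\delta$ equal to $R(t+1)$ for large $t$. Since $Z(t+1)-Z(t)\to\alpha\nu>0$, the differences $R(t)-Z(t)$ and $R(t+1)-Z(t)$ cannot both tend to zero. ∎

## VI. Conclusions and Future Works

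Under (A1)–(A3), the closest approach in an OVFL platoon of any length is governed by the scalar equation (4), with a remainder of optimal order. This identifies the leaders that preserve a uniform safe distance. When $V(0)=0$, it also gives the exact rate at which the smallest gap closes behind a stopping leader.

The maximum principle of Section IV uses the fact that all followers share $\alpha$, $\beta$ and $V$, and that they react without delay. Heterogeneous platoons, reaction delays and noise are not covered. Neither are optimal velocity functions with $V'(0)=0$, for which (2) fails.
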